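\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{booktabs,amsmath,amsthm,amssymb}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the price of soundness in scalable robustness certification methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On random ReLU networks of width $d$, cheap robustness certificates such as IBP and CROWN-IBP lose a factor of about $\sqrt d$ in every layer. Full back-substitution costs about $d$ times more. We determine what can be achieved in between, by any sound method, in two cost models. In the first, the certifier multiplies vectors by the weight matrices, their positive and negative parts, and the transposes of these. Here CROWN-IBP, with three products per layer, certifies the optimal radius among all certifiers with up to $d^{3/4}$ products per layer, and the loss of $\sqrt d$ per layer persists up to $cd$ products. In the second, the certifier is an arbitrary multi-pass algorithm whose memory times number of passes is $B$. Here the optimal loss per layer is $(d^2/B)^{1/2}$ for row-major weights and $(d^2/B)^{1/4}$ for the best storage order. These results are unconditional, hold at every fixed depth $m\ge3$, and are tight up to logarithmic factors. In both models the loss comes from requiring certainty: a certifier that may err with probability $2^{-n}$ reaches a $1-o(1)$ fraction of the true robust radius with $O(n\log d)$ products per layer.
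\end{abstract}

\section{Introduction}
Let $f:\mathbb R^d\to\mathbb R$ be the margin between two classes of an $m$-layer ReLU classifier. Its $\ell_\infty$ attack score at a point $x_0$ is
\begin{equation}\label{eq:score}
s:=\min_{\|x-x_0\|_\infty\le\epsilon}f(x).
\end{equation}
A certifier returns a number $\hat s\le s$, and it proves robustness when $\hat s>0$. We call $s-\hat s$ its approximation error.

Bound propagation methods come at two very different prices. Interval bound propagation (IBP) \cite{gowal} and CROWN-IBP \cite{crownibp} push a constant number of vectors through each layer. Fast-Lin and CROWN \cite{fastlin,wongkolter,crown} push one vector for every neuron. Tang \cite{tang} placed these methods in one family, IBP-Lin, in which a schedule decides how much back-substitution is done. That paper asks how tightness depends on such parameters, and analyzes single layers and networks with non-negative weights.

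Behind this lies a more basic question: how tight can a certificate of a given cost be? An analysis of particular relaxations cannot settle it, because a better method of the same cost may always remain to be found. We answer it for random networks of any fixed depth. Our lower bounds apply to every sound certifier in the cost model, whether or not it uses a relaxation.

\subsection{Related Works}
\paragraph{Reducing the cost of linear relaxations}
Besides CROWN-IBP, proposals include truncated back-substitution \cite{zhong,tang} and learned dual variables \cite{dvijotham}. Recent systems work identifies memory as a main bottleneck \cite{vorobyov,huang}. Wong et al.\ \cite{wong} estimate linear bounds with random Cauchy projections and obtain certificates that hold with high probability. The idea of trading certainty for speed in this setting is theirs.

\paragraph{Tightness analysis and barriers}
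The growth of IBP bounds at initialization is analyzed in \cite{shi,maoibp}. The barriers of \cite{salman,maomulti} concern families of convex relaxations, and NP-hardness \cite{katz} concerns exact verification of worst-case networks. Neither excludes a cheap and accurate certificate for a typical network. Random networks are nearly linear around $x_0$ and have adversarial examples at $\ell_\infty$ distance about $d^{-1/2}$ \cite{bartlett,montanari}. Our upper bounds control the offset of a linear bound through a Euclidean ball around the pre-activations, an idea used in SDP-CROWN \cite{sdpcrown}.

\paragraph{Lower bounds for matrix problems}
A linear sketch that approximates the spectral norm within a factor $\alpha$ needs dimension of order $d^2/\alpha^4$ \cite{liwoodruff}, and this is attained \cite{andoni}. This is the closest earlier analogue of our exponent $1/4$. Its proof shows that a spiked Gaussian matrix is statistically indistinguishable from a plain one. That approach is unavailable here, since a randomized power method detects the spike in $O(\log d)$ passes \cite{kw}. Worst-case gaps between deterministic and randomized algorithms are known for Krylov methods \cite{kw} and for distributed rank estimation \cite{zwj}. We borrow the rectangle property from communication complexity \cite{kn}, and the strategy of defeating a certificate by quietly planting a bad structure from work such as \cite{bandeira}.

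\paragraph{Our contribution}
We prove matching upper and lower bounds on the approximation error at a given cost. Table~\ref{tab:radius} lists the resulting certified radii. To our knowledge these are the first lower bounds of this kind for adaptive certifiers that may revisit the layers in any order. The main technical step, Lemma~\ref{lem:sweep}, plants a rank-one spike of the largest possible order in a Gaussian matrix without changing any answer seen by a deterministic multi-pass algorithm.

\begin{table}[t]
\caption{Largest certifiable radius on Gaussian networks, up to powers of $\log d$.}
\label{tab:radius}
\centering\small
\begin{tabular}{lll}
\toprule
Certifier & Cost per layer & Radius\\
\midrule
Sound, $q$ products & $3\le q\le d^{3/4}$ & $d^{-1/4}\,d^{-(m-1)/2}$\\
 & $d^{3/4}\le q\le cd$ & $(q/d)\,d^{-(m-1)/2}$\\
 & $q=d$ & $d^{-1/2}$\\
\midrule
Sound, row-major sweeps & $d\log^3d\le B\le d^{7/4-\Omega(1)}$ & $d^{-1/4}(B/d^2)^{(m-1)/2}$\\
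Sound, sweeps in best layout & $d\log^3d\le B\le d^{3/2-\Omega(1)}$ & $d^{-1/4}(B/d^2)^{(m-1)/4}$\\
\midrule
Error probability $2^{-n}$ & $O(n\log d)$ products & $d^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
\paragraph{Networks}
Fix $m\ge3$ and put $L:=m-1$. A network consists of $W^1,\dots,W^L\in\mathbb R^{d\times d}$ and $a\in\mathbb R^d$, with
\[
h^0(x)=x,\quad z^\ell(x)=W^\ell h^{\ell-1}(x),\quad h^\ell(x)=[z^\ell(x)]_+,\quad f(x)=\langle a,h^L(x)\rangle .
\]
In a \emph{Gaussian network} all weights are independent $\mathcal N(0,2/d)$. The test point $x_0$ is fixed and has Euclidean norm $\sqrt d$.

\paragraph{Quantities at the test point}
We write $z^\ell,h^\ell$ for the values at $x_0$, and $D^\ell$ for the diagonal matrix with entries $\mathbf 1\{z_i^\ell>0\}$. The backward vectors are $v^L:=a$ and $v^{\ell-1}:=(W^\ell)^TD^\ell v^\ell$.

\paragraph{General notation}
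We use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The operations $|\cdot|$, $[\cdot]_+$ and $[\cdot]_-$ act entrywise. A subscript $K$ selects the rows or coordinates in $K$. Positive constants $c,C$ depend only on $m$ and on the constant $C_0$ below, and $d$ is always sufficiently large. The notation $\tilde O$ hides a factor $\log^Cd$. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$.

\section{Two cost models for robustness certificates}
\begin{defn}[Sound certifier]
A certifier is given $x_0$, $\epsilon$ and $a$. It makes a deterministic, adaptive sequence of queries to $W^1,\dots,W^L$ and outputs $\hat s\in[-\infty,\infty)$. Computation and memory between queries are free. It may also receive \emph{advice}, which is an arbitrary function of the network. It is \emph{sound} if $\hat s\le s$ for every network and every possible value of the advice.
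\end{defn}
A randomized certifier that never errs becomes a sound certifier once its coins are fixed.

\begin{defn}[Products]
A \emph{product} with layer $\ell$ multiplies a chosen vector, in exact arithmetic, by one of $W^\ell$, $|W^\ell|$, $[W^\ell]_+$, $[W^\ell]_-$ or their transposes. In this model the signs of all weights are also known for free.
\end{defn}

\begin{defn}[Sweeps]
Each $W^\ell$ is stored as a list of its entries, in an order fixed in advance and called the \emph{layout}. A \emph{sweep of cost $S$} is an automaton with $2^S$ states that reads one such list from either end. Its next state is any Borel function of its current state, the position, and the exact value of the weight. The answer is the final state. A certifier has \emph{budget $B$} if its sweeps over each layer have total cost at most $B$.
\end{defn}

\paragraph{Relation to existing algorithms}
IBP uses two products per layer, and CROWN-IBP uses three for one margin. Every schedule of IBP-Lin is a product certifier, with $O(d)$ products per layer at fixed depth. So are dual ascent and branch and bound, when built from the same layer operations. Advice models slopes, dual variables or branching decisions that are supplied for free.

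Sweeps allow operations that products do not, such as factorizing a block of weights. Any algorithm with $S$ bits of working memory that passes $P$ times over each stored layer has budget $PS$. A product with $O(\log d)$-bit precision costs $O(d\log d)$ in every layout.

\medskip
Our lower bound for products needs no randomness in the weights. It holds for every network, trained or not, with the following properties. Put $t_*:=(\log d)/d$.

\begin{defn}[Regular network]
A network is \emph{regular}, with constant $C_0\ge1$, if the following hold for all $\ell\in[L]$.
\begin{enumerate}
\item[(R1)] $\|W^\ell\|\le C_0$ and $\|a\|\le C_0$.
\item[(R2)] At least $d/3$ coordinates of $z^\ell$ are positive, and $\min_i|z_i^\ell|\ge d^{-2}$.
\item[(R3)] For $t\ge t_*$, at most $C_0dt$ coordinates of $z^\ell$ lie in $[-t,t]$. The same holds for each row of $\sqrt d\,W^\ell$.
\item[(R4)] For $t\in[t_*,1]$, the set $K(t):=\{i:|z_i^L|\le t,\ a_i\le-d^{-1/2}\}$ has at least $dt/C_0$ elements.
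\item[(R5)] $\|v^\ell\|_\infty\le C_0\sqrt{(\log d)/d}$.
\end{enumerate}
\end{defn}

\begin{proposition}[Gaussian networks are regular]\label{prop:regular}
For a suitable $C_0=C_0(m)$, a Gaussian network is w.h.p.\ regular and satisfies $\|v^0\|_1\ge c\sqrt d$. Moreover, $f(x_0)$ converges in law to $\mathcal N(0,2)$.
\end{proposition}

\section{Main result}
Both models lead to the same error profile,
\[
\Psi(r):=\sqrt d\,\min(r,r^2).
\]
Suppose a certifier cannot exclude an amplification by $\Lambda$ in each hidden layer. Then a neuron in the last hidden layer might move by $r=\epsilon\Lambda^{m-1}$. About $d\min(r,1)$ of these neurons can change sign, and each affects the output by about $r/\sqrt d$. The total is $\Psi(r)$.

\begin{theorem}[CROWN-IBP is optimal among product certifiers]\label{thm:product}
Consider any regular network.
\begin{enumerate}
\item Let $r=\epsilon(\sqrt d/\log d)^{m-1}$ and suppose that $\min(r,1)\ge C(q+\log^4d)/d$. Every sound certifier with $q$ products per layer and unlimited advice has
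\[
s-\hat s\ge c\,\Psi(r).
\]
\item Let $r=\epsilon d^{(m-1)/2}\ge t_*$. CROWN-IBP with the parallelogram relaxation has
\[
s-\hat s\le C\sqrt{\log d}\;\Psi(r).
\]
\end{enumerate}
\end{theorem}

For instance, take $\epsilon=d^{-1/2}$. The function $f$ varies by $O(1)$ on the ball. Nevertheless every sound certifier with up to $cd$ products per layer has error at least $c(\sqrt d/\log d)^{m-1}$. Up to logarithms, spending a small constant fraction of the cost of full back-substitution gains nothing over three products.

With arbitrary operations on the weights, the trade-off becomes gradual.

\begin{theorem}[Optimal error for a given budget]\label{thm:sweep}
Let $B\ge d\log^3d$, and consider either of the cases
\[
\text{(a) row-major layout, }\Lambda=(d^2/B)^{1/2};\qquad
\text{(b) arbitrary layout, }\Lambda=(d^2/B)^{1/4}.
\]
Let $r=\epsilon\Lambda^{m-1}$ and suppose that $\Lambda^2\min(r,1)\ge\log^2d$. The following hold on a Gaussian network.
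\begin{enumerate}
\item Every sound certifier with budget $B$ and $O(d\log d)$ bits of advice has $s-\hat s\ge c\,\Psi(r)$ w.h.p. In case (b) this holds for every layout.
\item There is a sound certifier with budget $B$ and no advice that has $s-\hat s=\tilde O(\Psi(r))$ w.h.p. In case (b) it uses a particular layout.
\end{enumerate}
\end{theorem}

Thus every budget $d^{2-\Omega(1)}$ forces the loss of a power of $d$ in each layer.

Both lower bounds construct a second network on which the certifier receives exactly the same answers. Each of its layers contains a hidden rank-one component, aligned with the component in the next layer. This network really does amplify a perturbation by $c\Lambda$ per layer, and a sound certificate must also be valid for it. A backward pass would expose an amplified gradient. The last component therefore acts only on neurons close to their threshold, where it changes the output nonlinearly.

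\subsection{Certified radius with and without certainty}
A certifier \emph{certifies radius $\epsilon$} if it returns $\hat s>0$ for $f$ or for $-f$. We say that a class of certifiers \emph{has radius $\epsilon^*$} on Gaussian networks if, for some constant $A$, two things hold. Some member certifies $\epsilon^*/\log^Ad$ w.h.p., and every member certifies $\epsilon^*\log^Ad$ with probability $o(1)$.

\begin{corollary}[Optimal certified radius]\label{cor:radius}
\leavevmode
\begin{enumerate}
\item For $3\le q\le cd$, sound certifiers with $q$ products per layer have radius $d^{-(m-1)/2}\max(d^{-1/4},q/d)$.
\item In either case of Theorem~\ref{thm:sweep}, if $\Lambda\ge d^{1/8+\Omega(1)}$, then sound certifiers with budget $B$ have radius $d^{-1/4}\Lambda^{-(m-1)}$.
\end{enumerate}
\end{corollary}

Our last result shows that a tiny probability of error removes the whole loss. This probability is over the certifier's own coins, and the guarantee of validity assumes nothing about the network.

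\begin{theorem}[Randomization removes the barrier]\label{thm:random}
For every integer $n\ge1$ there is a randomized certifier with the following properties. It uses $O(n\log d)$ products per layer, or budget $O(nd\log^3d)$ in any layout.
\begin{enumerate}
\item On every network, with probability at least $1-2^{-n}$, its output satisfies $\hat s\le s$ for all $\epsilon$.
\item On a Gaussian network, w.h.p., $s-\hat s\le C\sqrt{d\log d}\;\epsilon^{4/3}$ for all $\epsilon\in[1/d,1]$. Its certified radius and the true robust radius both equal $(1+o(1))|f(x_0)|/\|v^0\|_1$, which has order $d^{-1/2}$ in probability.
\end{enumerate}
\end{theorem}

With $d$ products per layer a sound certifier can read all the weights and run the same method with exact spectral norms. So between $q=cd$ and $q=d$, the optimal radius jumps by a factor $d^{(m-2)/2}$, up to logarithms.

\paragraph{Scope}
The depth is fixed, the layers are dense, and we have not optimized logarithmic factors. The costs include any preprocessing of the weights. This is the relevant count in certified training, where the weights change at every step. Theorem~\ref{thm:sweep} does not cover algorithms that need a different reading order in each pass, and it is not a lower bound on unrestricted running time. For $\Lambda\le d^{1/8}$ it determines the error in the stated range, but not the exact exponent of the radius.

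\clearpage
\appendix

\noindent We use three standard facts. Below, $\gamma$ denotes standard Gaussian measure in the appropriate dimension.
\begin{enumerate}
\item[(F1)] A standard Gaussian $k\times d$ matrix $Z$ has $\E\|Z\|\le\sqrt k+\sqrt d$, and $\p(\|Z\|>\sqrt k+\sqrt d+u)\le2e^{-cu^2}$ \cite{vershynin}.
\item[(F2)] Independent uniform sign vectors $\sigma,\tau$ satisfy $\p(|\sigma^TM\tau|>u\|M\|_F)\le2e^{-cu}$ for every matrix $M$ and $u\ge1$. This follows from the Hanson--Wright inequality \cite{vershynin}.
\item[(F3)] For every probability measure $\mu$ there is a coupling of $Y\sim\mu$ and $Z\sim\gamma$ whose expected squared Euclidean distance is at most $2\KL(\mu\|\gamma)$ \cite{talagrand}.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:regular}}
\begin{proof}
(R1) follows from (F1). Given the earlier layers, $z^\ell$ has independent $\mathcal N(0,2\|h^{\ell-1}\|^2/d)$ coordinates. By induction $\|h^\ell\|^2/d\to1$ in probability. This gives (R2) and the limit law of $f(x_0)$.

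The counts in (R3) and (R4) are conditionally binomial, with mean of order $dt$ for $t\le1$. Apply Chernoff's bound at $t=2^jt_*$ and use monotonicity in between. For large $C_0$, each upper bound fails with probability at most $d^{-2\cdot2^j}$, and each lower bound with probability at most $d^{-c2^j}$. These sum to $o(1)$ over all scales and rows.

For (R5), let $\Pi$ be the projection orthogonal to $h^{\ell-1}$. By homogeneity, $\langle z^\ell,D^\ell v^\ell\rangle=f(x_0)$. Hence
\[
v^{\ell-1}=\frac{f(x_0)}{\|h^{\ell-1}\|^2}\,h^{\ell-1}+(W^\ell\Pi)^TD^\ell v^\ell .
\]
The first term has norm at most $\sqrt{(\log d)/d}$ w.h.p. The vector $D^\ell v^\ell$ is a function of $z^\ell$ and the later layers. Given these and the earlier layers, the second term is therefore a centered Gaussian vector with covariance $(2/d)\|D^\ell v^\ell\|^2\Pi$. Since $\|v^\ell\|\le C$ w.h.p., a union bound gives (R5). For $v^L=a$ it is immediate.

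The same formula writes $v^{\ell-1}$ as a vector of conditionally independent $\mathcal N(0,2\|D^\ell v^\ell\|^2/d)$ coordinates plus a vector of norm $o(1)$. The conditioning fixes $D^{\ell-1}$. Starting from $\|D^La\|\ge c$ and using (R2), descending induction gives $\|D^\ell v^\ell\|\ge c$ for all $\ell\ge1$. It follows that $\|v^0\|_1\ge c\sqrt d$ w.h.p.
\end{proof}

\section{Lemmas shared by the two models}
For an input $x$, put $u^\ell:=h^\ell(x)-h^\ell$ and $\xi^\ell:=z^\ell(x)-z^\ell=W^\ell u^{\ell-1}$. Define the remainder $e^\ell:=u^\ell-D^\ell\xi^\ell$. With the convention $\sgn(0)=-1$ for pre-activations,
\begin{equation}\label{eq:e}
e_i^\ell=\big[-\sgn(z_i^\ell)\,\xi_i^\ell-|z_i^\ell|\big]_+ ,
\qquad
0\le e_i^\ell\le\min\Big(|\xi_i^\ell|,\frac{(\xi_i^\ell)^2}{4|z_i^\ell|}\Big).
\end{equation}
Since $\langle v^\ell,u^\ell\rangle=\langle v^{\ell-1},u^{\ell-1}\rangle+\langle v^\ell,e^\ell\rangle$, we have
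\begin{equation}\label{eq:expand}
f(x)=f(x_0)+\langle v^0,x-x_0\rangle+\sum_{\ell=1}^L\langle v^\ell,e^\ell\rangle .
\end{equation}
Let $n_\ell(t)$ be the number of $i$ with $|z_i^\ell|\le t$. If $\|\xi_I^\ell\|\le R$ for a set $I$, then \eqref{eq:e} and Cauchy--Schwarz give, for every $t>0$,
\begin{equation}\label{eq:rem}
|\langle v_I^\ell,e_I^\ell\rangle|\le\|v^\ell\|_\infty\Big(R\sqrt{n_\ell(t)}+\frac{R^2}{4t}\Big).
\end{equation}

\begin{lemma}[Reference pass]\label{lem:ref}
With two products per layer, a certifier can compute $f(x_0)$ and all $z^\ell,v^\ell$ exactly. With budget $O(d\log d)$, it can either report failure or compute them to Euclidean accuracy $d^{-4}$. Failure does not occur on a regular network.
\end{lemma}
\begin{proof}
The first claim is a forward and a backward pass. For the second, use one-bit sweeps to check that all weights have absolute value at most $d$, and fail otherwise. Each layer then has norm at most $d^2$, so magnitudes and rounding errors grow by a factor of at most $d^{2m}$. A product can thus be carried out by one sweep with $d$ accumulators of $O(m\log d)$ bits. Run the forward pass, and fail if some computed $|z_i^\ell|$ is below $d^{-3}$. Otherwise every $D^\ell$ is known exactly, and we run the backward pass.
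\end{proof}

In our upper bounds the certifier outputs $-\infty$ on failure and rounds these quantities in the safe direction. This affects only constants.

For the lower bounds, fix
\[
\kappa:=32^{-L}/20,\qquad\delta:=1/(2m).
\]
Fix also a network, a certifier and its advice. A matrix $V$ is a \emph{substitute} for $W_K^\ell$ if replacing $W_K^\ell$ by $V$, with the same advice, leaves all queries and answers unchanged. We say that $W_K^\ell$ \emph{hides strength $\lambda$} if, for at least a $1-\delta$ fraction of the pairs $(\sigma,\tau)\in\{\pm1\}^K\times\{\pm1\}^d$, it has a substitute with
\begin{equation}\label{eq:hide}
\Big\|V-\frac\lambda d\,\sigma\tau^T\Big\|\le C_0+\kappa\lambda\sqrt{|K|/d}.
\end{equation}

\begin{lemma}[Hidden spikes force a large error]\label{lem:prop}
Let $\lambda\le\sqrt d$, $r=\epsilon\lambda^L$ and $\rho=\min(r,1)$, and suppose that $\lambda^2\rho\ge\log^{3/2}d$. Consider a regular network and a sound certifier that includes the reference pass. Put $K=K(16^{-L}\rho)$. If $W^1,\dots,W^{L-1}$ and $W_K^L$ all hide strength $\lambda$, then $s-\hat s\ge c\,\Psi(r)$.
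\end{lemma}
\begin{proof}
We have $16^{-L}\rho\ge t_*$. So (R4) gives $k:=|K|\ge cd\rho$, and $\lambda^2k/d\to\infty$. In each layer, the right side of \eqref{eq:hide} is therefore at most twice its second term.

\paragraph{The second network.}
Draw independent uniform signs $\sigma^0,\dots,\sigma^{L-1}\in\{\pm1\}^d$ and $\sigma^L\in\{\pm1\}^K$. With probability at least $1-L\delta-o(1)>0$, all of the following hold.
\begin{itemize}
\item For each $\ell$, the pair $(\sigma^\ell,\sigma^{\ell-1})$ has a substitute $V^\ell$ satisfying \eqref{eq:hide}.
\item For each $1\le\ell<L$, at least $d/8$ indices have $z_i^\ell>0$ and $\sigma_i^\ell=1$.
\item At least $k/3$ indices in $K$ have $\sigma_i^L=-\sgn(z_i^L)$.
\end{itemize}
Fix such signs and make all the substitutions at once. Each query concerns a single layer, so by induction on the queries the run is unchanged. The new network $f'$ thus receives the same output $\hat s$.

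By Lemma~\ref{lem:ref}, the values of $f(x_0)$, $z^\ell$ and $v^\ell$ change by at most $2d^{-4}$. The new network therefore has the same activation pattern at $x_0$. Up to constants, it also satisfies the same bounds on $n_\ell(t)$, $\|v^\ell\|$ and $\|v^\ell\|_\infty$. From now on $z,v,u,\xi,e$ refer to $f'$ and to the input $x=x_0+\epsilon\sigma^0$.

\paragraph{Amplification.}
We claim that for $0\le\ell<L$,
\begin{equation}\label{eq:amp}
\|u^\ell\|\le\epsilon(2\lambda)^\ell\sqrt d,\qquad
\langle\sigma^\ell,u^\ell\rangle\ge16^{-\ell}\epsilon\lambda^\ell d .
\end{equation}
Both bounds hold for $\ell=0$. The first propagates because $\|V^\ell\|\le2\lambda$. For the second, write
\[
\xi^\ell=\alpha_\ell\sigma^\ell+w^\ell,\qquad
\alpha_\ell:=\frac\lambda d\langle\sigma^{\ell-1},u^{\ell-1}\rangle\ge16^{1-\ell}\epsilon\lambda^\ell .
\]
By \eqref{eq:hide}, $\|w^\ell\|\le2\kappa\lambda\|u^{\ell-1}\|\le2^\ell\kappa\epsilon\lambda^\ell\sqrt d$. The quantity $\sigma_i^\ell([z_i^\ell+\alpha_\ell\sigma_i^\ell]_+-[z_i^\ell]_+)$ is always non-negative, and it equals $\alpha_\ell$ for at least $d/8$ indices. As ReLU is $1$-Lipschitz,
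\[
\langle\sigma^\ell,u^\ell\rangle\ge\frac{\alpha_\ell d}8-\sqrt d\,\|w^\ell\|\ge(2\cdot16^{-\ell}-2^\ell\kappa)\,\epsilon\lambda^\ell d .
\]
This proves \eqref{eq:amp}.

\paragraph{The last hidden layer.}
In the same way $\xi_K^L=\alpha\sigma^L+w$, where $\alpha\ge16^{1-L}r$ and
\[
\|w\|\le2^L\kappa r\sqrt k\le\alpha\sqrt k/20 .
\]
On $K$ we have $|z_i^L|\le\alpha/2$. So \eqref{eq:e} gives
\[
\sum_{i\in K}e_i^L\ge\frac k3\cdot\frac\alpha2-\sqrt k\,\|w\|\ge\frac{\alpha k}{10}.
\]
Since $a_i\le-d^{-1/2}$ on $K$, we obtain $\langle a_K,e_K^L\rangle\le-c\sqrt d\,r\rho=-c\,\Psi(r)$.

\paragraph{The other terms of \eqref{eq:expand}.}
The vectors $\xi^\ell$ with $\ell<L$ have norm at most $R:=Cr\sqrt d/\lambda$. So does $\xi^L_{[d]\setminus K}$, because those rows were not changed. If $r\ge1$, their remainders contribute at most $CR=o(\Psi(r))$. If $r<1$, then \eqref{eq:rem} with $t=r$ bounds their contribution by
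\[
C\sqrt{\log d}\;\Psi(r)\big((\lambda^2r)^{-1/2}+(\lambda^2r)^{-1}\big)=o(\Psi(r)).
\]
Since $L\ge2$, the linear term is at most $C\epsilon\sqrt d\le Cr\sqrt d/\lambda^2=o(\Psi(r))$. Also $d^{-4}=o(\Psi(r))$.

Soundness on $f'$ now gives $\hat s\le f'(x)\le f(x_0)-c\,\Psi(r)$. For the original network, (R1) gives $s\ge f(x_0)-C\epsilon\sqrt d$. Subtracting proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:product}}
\begin{lemma}[Planting against linear measurements]\label{lem:linear}
Let $\eta=\kappa^2\delta/4$, $k\le d$, $N=kd$ and $\mu>0$. Let $M\in\mathbb R^{k\times d}$ have at most $\eta N$ entries of absolute value at most $\mu$. Fix at most $\eta N$ linear functionals on $\mathbb R^{k\times d}$, and put $\theta=\mu/(C\log d)$. For at least a $1-\delta$ fraction of the sign pairs $(\sigma,\tau)$, there is a matrix $V$ with the same entrywise signs and the same functional values as $M$, such that
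\[
\|V-M-\theta\sigma\tau^T\|_F\le\kappa\theta\sqrt N .
\]
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the space of matrices that vanish on the small entries of $M$ and are annihilated by the functionals. This space has codimension at most $2\eta N$. The entries of $X=\sigma\tau^T$ are uncorrelated and have variance one, so $\E\|X-PX\|_F^2\le2\eta N$. By Markov's inequality, $\|X-PX\|_F\le\kappa\sqrt N$ with probability at least $1-\delta/2$.

Each entry of $PX$ is the inner product of $X$ with a fixed matrix of Frobenius norm at most one. By (F2), all entries of $PX$ are at most $C\log d$ in absolute value with probability at least $1-\delta/2$. When both events occur, take $V=M+\theta PX$.
\end{proof}

\begin{proof}[Proof of the first statement]
Add the reference pass to the certifier, and fix its run on the given network with the given advice. Among matrices with the signs of $W^\ell$, each product is a list of $d$ linear functionals. The run therefore involves at most $(q+2)d$ functionals per layer. Any replacement that preserves these and the signs is a substitute.

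Put $\mu=\eta/(C_0\sqrt d)$. By (R3), each row has at most $\eta d$ entries of absolute value at most $\mu$. By Lemma~\ref{lem:linear} and (R1), $W_K^\ell$ hides strength
\[
\lambda=\theta d=c\sqrt d/\log d
\]
whenever $|K|\ge(q+2)/\eta$.

Now $\epsilon\lambda^L$ is within a constant factor of $r$. So the set $K$ of Lemma~\ref{lem:prop} has at least $cd\min(r,1)$ elements. With a large enough $C$ in the hypothesis, this is at least $(q+2)/\eta$. The hypothesis also gives $\lambda^2\min(\epsilon\lambda^L,1)\ge\log^{3/2}d$. Lemma~\ref{lem:prop} completes the proof.
\end{proof}

\begin{proof}[Proof of the second statement]
Let $\rho=\min(r,1)$. Every row of $W^\ell$ has $\ell_1$ norm at most $C_0\sqrt d$. The IBP intervals in layer $\ell$ thus have length at most
\[
\omega_\ell:=2\epsilon(C_0\sqrt d)^\ell\le Cr\,d^{-(L-\ell)/2}.
\]
A neuron is unstable if its interval has $0$ in its interior. Such a neuron has $|z_i^\ell|\le Cr$, so by (R3) each layer has at most $Cd\rho$ of them.

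The parallelogram relaxation \cite{fastlin,tang} replaces each ReLU layer by $z\mapsto\hat D^\ell z+\beta^\ell$. Here $\hat D^\ell$ is a fixed diagonal matrix with entries in $[0,1]$. The coordinate $\beta_i^\ell$ is zero for a stable neuron, and it ranges over a subinterval of $[0,\omega_\ell]$ for an unstable one. Back-substitution computes the minimum of the resulting affine function of $(x,\beta^1,\dots,\beta^L)$.

The true forward pass at $x_0$ corresponds to one feasible choice, and we compare any other choice with it. The input changes by at most $\epsilon\sqrt d\le r\sqrt\rho$ in norm. For $\ell<L$, the vector $\beta^\ell$ changes by at most $C\omega_\ell\sqrt{d\rho}\le Cr\sqrt\rho$. By (R1), these changes affect the output by at most $Cr\sqrt\rho\le C\Psi(r)$. The change in $\beta^L$ affects it by at most $\|a\|_\infty\omega_L\cdot Cd\rho\le C\sqrt{\log d}\,\Psi(r)$. This bounds $f(x_0)-\hat s$, and hence $s-\hat s$.
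\end{proof}

\section{Proof of Theorem~\ref{thm:sweep}}
Call a set $E$ of matrix positions \emph{$p$-thin} if all but at most $p$ rows contain at most $p$ positions of $E$. A set of at most $p^2$ positions is $p$-thin. So is a set contained in $p$ rows.

\begin{lemma}[A channel with Gaussian output]\label{lem:channel}
Let $E$ be $p$-thin, $0<\eta\le1$ and $\theta=\sqrt{\eta/p}$. Let $\sigma,\tau$ be independent uniform sign vectors, and let $X$ be the restriction of $\sigma\tau^T$ to $E$. There are laws $Q_{\sigma,\tau}$ on $\mathbb R^E$ such that $G\sim Q_{\sigma,\tau}$ has the following properties.
\begin{enumerate}
\item[(i)] The unconditional law of $G$ is $\gamma$.
\item[(ii)] $\KL(Q_{\sigma,\tau}\|\gamma)\le\frac12\theta^2|E|(1+2\eta)$ for all $\sigma,\tau$.
\item[(iii)] $\E\langle G,X\rangle\ge\theta|E|(1-\eta/2)$.
\item[(iv)] $\E\|\E[X\mid G]\|_F^2\le2\theta^2|E|$.
\end{enumerate}
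\end{lemma}
\begin{proof}
Call a row heavy if it contains more than $p$ positions of $E$, and light otherwise. Partition $E$ into \emph{stars}. For each column $j$, its positions in heavy rows form a star; let $I_j$ be the set of those rows. For each light row $i$, its positions form a star; let $J_i$ be the set of their columns. Every star has at most $p$ positions. Define
\[
\frac{dQ_{\sigma,\tau}}{d\gamma}(g)=
\prod_j\Big(1+\tau_j\sin\big(\theta\textstyle\sum_{i\in I_j}\sigma_ig_{ij}\big)\Big)
\displaystyle\prod_{i\text{ light}}\Big(1+\sigma_i\sin\big(\theta\textstyle\sum_{j\in J_i}\tau_jg_{ij}\big)\Big).
\]
The factors are non-negative, have mean one under $\gamma$, and depend on disjoint coordinates. So this is a density. Averaging first over the light $\sigma_i$ and then over $\tau$ gives $1$, which proves (i).

Consider a star with $k$ positions, and let $y\sim\mathcal N(0,\nu)$ with $\nu=\theta^2k\le\eta$. For $|u|\le1$, the even part of $(1+u)\log(1+u)$ is
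\[
\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le\frac{u^2}2+\frac{u^4}3 .
\]
The star thus contributes at most $\E[y^2/2+y^4/3]=\nu/2+\nu^2$ to the relative entropy. This proves (ii). Gaussian integration by parts gives $\E[G_{ij}\mid\sigma,\tau]=\theta e^{-\nu/2}\sigma_i\tau_j$ on this star, which proves (iii).

For (iv), the density shows that, given $G$, the signs can be generated in three stages. The heavy $\sigma_i$ are uniform. Given these, the $\tau_j$ are independent, with means equal to the sines in the first product. Given all of these, the light $\sigma_i$ are independent, with means equal to the sines in the second product.

For $\zeta,\zeta'\in\{\pm1\}^k$ and standard Gaussian $g\in\mathbb R^k$, put
\[
\varphi(\zeta,\zeta'):=\E_g\big[\sin(\theta\langle\zeta,g\rangle)\sin(\theta\langle\zeta',g\rangle)\big]=e^{-\theta^2k}\sinh(\theta^2\langle\zeta,\zeta'\rangle).
\]
Then $|\varphi(\zeta,\zeta')|\le\theta^2|\langle\zeta,\zeta'\rangle|$.

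Fix a star, with entries $g$, and let $\zeta$ be the signs inside its sine. The conditional law of $\zeta$ given $G$ depends only on entries outside this star, and by (i) these are independent of $g$. On the star, $\E[X\mid G]=\E[\zeta\sin(\theta\langle\zeta,g\rangle)\mid G]$. Use primes for a second copy of the signs, conditionally independent given $G$. The star contributes
\[
\E\big[\langle\zeta,\zeta'\rangle\varphi(\zeta,\zeta')\big]\le\theta^2\E\langle\zeta,\zeta'\rangle^2
\]
to the left side of (iv).

For a column star, $\zeta$ and $\zeta'$ are independent and uniform, so $\E\langle\zeta,\zeta'\rangle^2=k$. For a row star, note that distinct columns $j,l$ satisfy
\[
\E[\tau_j\tau_j'\tau_l\tau_l']
=\E\big[\varphi(\sigma_{I_j},\sigma'_{I_j})\,\varphi(\sigma_{I_l},\sigma'_{I_l})\big]\le\theta^4p ,
\]
by Cauchy--Schwarz. Hence $\E\langle\zeta,\zeta'\rangle^2\le k+k^2\theta^4p\le2k$. Summing over the stars proves (iv).
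\end{proof}

Given a partition of the positions into blocks $E_1,\dots,E_J$, a \emph{rectangle} is a product of Borel sets $A_j\subset\mathbb R^{E_j}$.

\begin{lemma}[Planting inside rectangles]\label{lem:sweep}
Let $\eta=(\kappa\delta/6)^2$, $\theta=\sqrt{\eta/p}$, $k\le d$ and $N=kd$, and suppose that $\theta^2k\ge1/\eta$. Let all blocks be $p$-thin, and let $\mathbb R^{k\times d}$ be partitioned into at most $e^{\eta^2N}$ rectangles. Call a rectangle \emph{good} if, for at least a $1-\delta$ fraction of the pairs $(\sigma,\tau)$, it contains a matrix $V$ with
\[
\|V-\theta\sigma\tau^T\|\le\kappa\theta\sqrt N .
\]
Then the rectangles that are not good have total Gaussian measure at most $e^{-\eta\theta^2N}$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be their union. Suppose, for a contradiction, that $\gamma(\mathcal C)=e^{-\Gamma}$ with $\Gamma<\eta\theta^2N$.

\paragraph{Construction.}
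Draw a rectangle $\mathcal R=\prod_jA_j\subset\mathcal C$ with probability $\gamma(\mathcal R)/\gamma(\mathcal C)$. The entropy of this choice is at most $\eta^2N$, and $\theta^2\le\eta$. Therefore
\[
H:=\E\log\frac1{\gamma(\mathcal R)}\le\eta^2N+\Gamma\le2\eta^2N .
\]
Independently of $\mathcal R$, draw $\sigma,\tau$ and put $X=\sigma\tau^T$. Given the signs, draw the blocks $G_j$ independently from the channels of Lemma~\ref{lem:channel}.

By (F3), $\gamma$ and $\gamma(\cdot\mid A_j)$ have a coupling with expected squared distance at most $2\log(1/\gamma(A_j))$. Apply its transition kernel to $G_j$, with fresh randomness for each $j$, and call the result $V_j$. Then $V=(V_j)_j\in\mathcal R$ almost surely. By (i), $\sum_j\E\|V_j-G_j\|_F^2\le2H$.

\paragraph{$V$ remains correlated with $X$.}
Given $G_j$, the difference $V_j-G_j$ is independent of the signs. So by Cauchy--Schwarz and (iv),
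\[
|\E\langle V-G,X\rangle|=\Big|\sum_j\E\big\langle V_j-G_j,\E[X_j\mid G_j]\big\rangle\Big|
\le\sqrt{2H}\sqrt{2\theta^2N}\le3\eta\theta N .
\]
Together with (iii), this gives
\begin{equation}\label{eq:corr}
\E\langle V,X\rangle\ge\theta N(1-4\eta).
\end{equation}

\paragraph{$V$ is close to a Gaussian matrix.}
Consider the kernel $G\mapsto V$, including the choice of $\mathcal R$. It does not depend on the signs. Since $\gamma(\cdot\mid\mathcal R)$ is a product measure, this kernel maps $\gamma$ to $\gamma(\cdot\mid\mathcal C)$. Let $\mu_{\sigma,\tau}$ be the law of $V$ given the signs. The data processing inequality and (ii) give
\[
\KL(\mu_{\sigma,\tau}\|\gamma)=\KL\big(\mu_{\sigma,\tau}\|\gamma(\cdot\mid\mathcal C)\big)+\Gamma\le\tfrac12\theta^2N(1+4\eta).
\]
Apply (F3) for each pair of signs. We obtain a standard Gaussian matrix $Z$, independent of the signs, with $\E\|V-Z\|_F^2\le\theta^2N(1+4\eta)$.

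\paragraph{Conclusion.}
Since $\E\langle Z,X\rangle=0$, expanding the square and using \eqref{eq:corr} yields
\[
\E\|V-Z-\theta X\|_F^2\le\theta^2N\big[(1+4\eta)-2(1-4\eta)+1\big]=12\eta\theta^2N .
\]
By (F1) and $\theta^2k\ge1/\eta$, we have $\E\|Z\|\le2\sqrt d\le2\sqrt\eta\,\theta\sqrt N$. Hence
\[
\E\|V-\theta X\|<6\sqrt\eta\,\theta\sqrt N=\delta\kappa\theta\sqrt N .
\]
But $V$ lies in a rectangle that is not good and was chosen independently of the signs. So $\|V-\theta X\|>\kappa\theta\sqrt N$ with probability greater than $\delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of the first statement]
Add the reference pass, so that the budget is at most $2B$. Take $\eta$ from Lemma~\ref{lem:sweep} and put $b=\lceil4B/\eta^2\rceil$. Let $p=\lceil b/d\rceil+1$ in case (a), and $p=\lceil\sqrt b\,\rceil$ in case (b). Put $\theta=\sqrt{\eta/p}$ and $\lambda=\theta\sqrt{2d}$. In both cases $c\Lambda\le\lambda\le\Lambda$.

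On a regular network, the set $K$ of Lemma~\ref{lem:prop} has at least $k_0:=cd\min(r,1)$ elements. Fix an advice string, a layer $\ell$, and any set $K$ of $k\ge k_0$ rows. Condition on all weights outside $W_K^\ell$. The hypothesis gives
\[
\theta^2k\ge c\log^2d,\qquad N:=kd\ge c\,(d^2/\Lambda^2)\log^2d\ge b .
\]

List the positions of $W_K^\ell$ in layout order, and cut the list into consecutive blocks of length $b$, the last possibly shorter. There are at most $2N/b$ blocks, and each is $p$-thin. The \emph{record} of $W_K^\ell$ lists the state of every sweep over layer $\ell$ at the moment it finishes each block.

All other weights are fixed, so the record determines all queries and answers. Each initial part of a record determines whether another state follows and how long it is. The records thus form a prefix-free set of strings, of length at most $2B\cdot2N/b\le\eta^2N$. In particular there are at most $e^{\eta^2N}$ of them.

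The matrices with a given record form a rectangle. To see this, assemble a matrix by taking each block from some matrix with that record. By induction along the run, each block is entered in the state that the record determines, and is therefore left in the recorded state.

Apply Lemma~\ref{lem:sweep} to the standard Gaussian matrix $\sqrt{d/2}\,W_K^\ell$. Every matrix in its rectangle yields a substitute. Also $\sqrt{2/d}\,\theta=\lambda/d$ and $\sqrt{2/d}\,\theta\sqrt N=\lambda\sqrt{k/d}$. So $W_K^\ell$ hides strength $\lambda$, except with probability at most
\[
\exp(-\eta\theta^2kd)\le\exp(-cd\log^2d).
\]

Take a union bound over the $L$ layers, the $2^d$ row sets and the $2^{O(d\log d)}$ advice strings. W.h.p.\ the conclusion holds for all of them at once, including the advice and the set $K$ that belong to the actual network. Proposition~\ref{prop:regular} and Lemma~\ref{lem:prop} now give $s-\hat s\ge c\,\Psi(\epsilon\lambda^L)\ge c'\,\Psi(r)$.
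\end{proof}

\begin{proof}[Proof of the second statement]
Let $p=\lfloor cd/(\Lambda^2\log^2d)\rfloor\ge1$. In case (b), cut the columns into strips of width $p$ and store the strips one after another, each row by row. In case (a), regard the matrix as a single strip.

\paragraph{Certifying norms.}
Given a row set $K$, divide it into consecutive groups of at most $p$ rows, all but the last of size $p$. A \emph{tile} is the intersection of a group with a strip. One sweep can store the current tile to $O(\log d)$ bits per entry, while maintaining an upper bound on the largest tile norm. This gives a valid bound
\[
\|W_K^\ell\|^2\le(\text{number of tiles})\cdot(\text{largest tile norm})^2 .
\]
The budget allows $O(\log d)$ such sweeps per layer, in addition to the reference pass.

In case (a), all tile norms are at most $C_0$ w.h.p. In case (b), (F1) and a union bound over strips and groups of rows show that w.h.p.\ all possible tiles have norm at most $C\sqrt{p(\log d)/d}$. In both cases, the certified bound on $\|W_K^\ell\|^2$ is at most $C\lceil|K|/p\rceil\log d$, simultaneously for all $K$.

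Let $t_j=2^j\Lambda^{-2}$ for $0\le j\le J$, where $t_J\in[1,2)$. In layer $\ell$, use the sets $K_j=\{i:|z_i^\ell|\le t_j\}$ for $j<J$, and $K_J=[d]$. By (R3), $|K_j|\le Cdt_j$. So the certified bound on $\|W_{K_j}^\ell\|^2$ is $\tilde O(\Lambda^2t_j)$. Multiplying by the bounds for the earlier layers, we certify that on the whole input ball
\[
\|\xi_{K_j}^\ell\|^2=\tilde O(t_j\,d\,\epsilon^2\Lambda^{2\ell})=\tilde O(t_j\,d\,r^2).
\]

\paragraph{Certifying the remainders.}
By \eqref{eq:e}, and since $t_0\le r$,
\[
\sum_ie_i^\ell\le\sqrt{|K_0|}\,\|\xi_{K_0}^\ell\|+\sum_{j=1}^J\frac{\|\xi_{K_j}^\ell\|^2}{2t_j}=\tilde O(dt_0r+dr^2)=\tilde O(dr^2).
\]
With (R5), this bounds $|\langle v^\ell,e^\ell\rangle|$ by $\tilde O(\sqrt d\,r^2)$. The same quantity is also at most $\|v^\ell\|\|\xi^\ell\|=\tilde O(\sqrt d\,r)$.

The certifier computes both bounds from its answers. It outputs $f(x_0)-\epsilon\|v^0\|_1$ minus the sum over $\ell$ of the smaller one. By \eqref{eq:expand}, this is sound on every network. Finally $\epsilon\|v^0\|_1\le Cr\sqrt d/\Lambda^2\le C\Psi(r)$, so w.h.p.\ $s-\hat s\le f(x_0)-\hat s=\tilde O(\Psi(r))$.
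\end{proof}

\section{Proof of Corollary~\ref{cor:radius}}
\begin{proof}
Take $A$ large. At radius $\epsilon^*\log^Ad$, the first statement of Theorem~\ref{thm:product} or Theorem~\ref{thm:sweep} applies, with $\Psi(r)\ge\log^2d$. Both $f$ and $-f$ are Gaussian networks. So w.h.p.\ both outputs are at most $|f(x_0)|-c\log^2d<0$.

At radius $\epsilon=\epsilon^*/\log^Ad$ we have $\epsilon\sqrt d=o(1)$, and hence $s=f(x_0)-o(1)$. By Proposition~\ref{prop:regular}, it suffices to achieve error $o(1)$. For sweeps this follows from the second statement of Theorem~\ref{thm:sweep}. For $q\le d^{3/4}$ it follows from the second statement of Theorem~\ref{thm:product}.

It remains to treat $q>d^{3/4}$. Put $r=\epsilon d^{L/2}=q/(d\log^Ad)$, and run IBP and the reference pass. As in the proof of Theorem~\ref{thm:product}, the set $U$ of unstable neurons in layer $L$ has at most $Cdr\le q-4$ elements. IBP also certifies $\|u^{L-1}\|\le\sqrt d\,\omega_{L-1}\le Cr$. Read the rows $W_U^L$, using one product for each. Since $e^L$ vanishes outside $U$,
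\[
|f(x)-f(x_0)|=|\langle v^{L-1},u^{L-1}\rangle+\langle a,e^L\rangle|
\le\big(\|v^{L-1}\|+\|a\|\,\|W_U^L\|\big)\|u^{L-1}\| .
\]
The certifier can bound the right side from its answers, and the bound is at most $Cr=o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}
\begin{proof}
We bound each $\|W^\ell\|$ by the power method with a random start \cite{kw}. For a matrix $W$, draw uniform $y\in\{\pm1\}^d$, let $j=\lceil\log_2d\rceil$, and compute
\[
T:=\big(\sqrt d\,\|(W^TW)^jy\|\big)^{1/(2j)} .
\]
We always have $T\le d^{1/(2j)}\|W\|\le\sqrt2\,\|W\|$.

Let $w$ be a top right singular vector of $W$. Flipping $y$ at a coordinate where $|w_i|$ is largest changes $\langle w,y\rangle$ by at least $2/\sqrt d$. So $|\langle w,y\rangle|\ge1/\sqrt d$ with probability at least $1/2$, and in that case $T\ge\|W\|$. Take the maximum over $n+\lceil\log_2L\rceil$ independent trials in each layer. With probability at least $1-2^{-n}$, all $L$ bounds are valid.

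This uses $O(n\log d)$ products per layer. With sweeps, apply the method in exact arithmetic to $W$ rounded to multiples of $1/d$, and add $1$ to the result. The reference pass has checked that all entries are at most $d$ in absolute value, so the numbers involved have $O(\log^2d)$ bits. The budget is $O(nd\log^3d)$.

Let $R_\ell$ be $\epsilon\sqrt d$ times the product of the first $\ell$ norm bounds. With $t=\epsilon^{2/3}$, output
\[
\hat s=f(x_0)-\epsilon\|v^0\|_1-\sum_{\ell=1}^L\|v^\ell\|_\infty\Big(R_\ell\sqrt{n_\ell(t)}+\frac{R_\ell^2}{4t}\Big).
\]
By \eqref{eq:expand} and \eqref{eq:rem}, $\hat s\le s$ for all $\epsilon$ whenever the norm bounds are valid. This proves the first statement.

On a regular network $R_\ell\le C\epsilon\sqrt d$. For $\epsilon\in[1/d,1]$ we have $t\ge t_*$, so the sum is at most $C\sqrt{d\log d}\,\epsilon^{4/3}$. The same estimate, with the true norms, bounds the remainders in \eqref{eq:expand} uniformly over the ball. Since $\|v^0\|_1\ge c\sqrt d$ w.h.p., both $s$ and $\hat s$ equal
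\[
f(x_0)-\epsilon\|v^0\|_1\big(1+O(\epsilon^{1/3}\sqrt{\log d})\big).
\]
Apply this to whichever of $\pm f$ is positive at $x_0$. W.h.p.\ the number $|f(x_0)|/\|v^0\|_1$ lies between $d^{-0.6}$ and $d^{-0.4}$, where the relative correction is $o(1)$. Both radii are therefore $(1+o(1))|f(x_0)|/\|v^0\|_1$.
\end{proof}

\end{document}
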